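# On the boundedness of descent sequences for tame functions, with an application to unbounded complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the usual sufficient-decrease requirements force the iterates of a minimization method to be bounded. The objective function is assumed to be bounded below and definable in an o-minimal structure (for example, semialgebraic). A first-order limit at infinity assigns a critical constant $\sigma^*$ to each level set. If the sufficient-decrease constant is greater than $\sigma^*$, every descent sequence in the level set has length at most $C(1+\|x^0\|)$. If it is smaller, some descent sequence diverges. Hence, the bounded-sequence property holds if and only if $\sigma^*=0$. The result covers nonsmooth functions and, when the gradient has polynomial growth, projection methods on boxes. As a consequence, the Andreani–Martínez reformulation of an affine mixed complementarity problem needs no artificial bounds: its descent sequences converge, whatever the matrix.

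**Keywords.** Sufficient decrease, bounded sequences, o-minimal structures, mixed complementarity problem, reformulation.

**AMS:** 90C30, 90C33, 03C64

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ and $\Omega=\{x\in\mathbb R^n \mid a\le x\le b\}$, where $-\infty\le a_i<b_i\le\infty$. The *mixed complementarity problem* (MCP) asks for $x\in\Omega$ such that $\langle F(x),z-x\rangle\ge0$ for all $z\in\Omega$.

For bounded $\Omega$, Andreani and Martínez [2] reformulated this problem as the minimization of a smooth function with bounded level sets. They treated the unbounded case by adding a constraint $\|x\|_\infty\le L$. This requires an estimate of the size of a solution, and it may create false solutions even for affine $F$. Their paper ends with a question on general optimization: which conditions, weaker than bounded level sets, make sufficient-decrease methods generate bounded sequences?

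The same question is left open by the convergence theory based on the Kurdyka–Łojasiewicz inequality [1, 3]. In that theory a descent sequence converges *unless it tends to infinity*, and this possibility is excluded by hypothesis.

We consider sequences, finite or infinite, such that $x^{k+1}\ne x^k$,

$$f(x^k)-f(x^{k+1})\ge\alpha\|x^{k+1}-x^k\|^2 \tag{1}$$

and

$$f(x^k)-f(x^{k+1})\ge\sigma\min\{\mu(x^k),\mu(x^{k+1})\}\,\|x^{k+1}-x^k\|. \tag{2}$$

Here $\alpha,\sigma>0$, the norm is Euclidean and $\mu$ measures nonstationarity. In the smooth unconstrained case $\mu=\|\nabla f\|$. We call these *$(\alpha,\sigma)$-descent sequences*. A level set $X$ has the *bounded-sequence property* if, for all $\alpha,\sigma>0$, every such sequence in $X$ is bounded.

We give a necessary and sufficient condition for this property when $f$ is definable and bounded below. In the smooth unconstrained case it reads as follows. Let $\sigma^*$ be the upper limit of the positive part of

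$$\frac{-\langle\nabla f(x),x\rangle}{\|\nabla f(x)\|\,\|x\|}$$

as $\|x\|\to\infty$ and $0\ne\nabla f(x)\to0$ in $X$. If $\sigma>\sigma^*$, all descent sequences in $X$ have length $O(1+\|x^0\|)$. If $\sigma<\sigma^*$, one of them diverges.

The first assertion does not follow from estimating $\|x^{k+1}\|-\|x^k\|$. Even where $\nabla f(x)$ is orthogonal to $x$, condition (2) allows a fixed fraction of each step to point outwards. The proof shows that such steps cannot accumulate.

In Section 2 we state the assumptions and verify them for nonsmooth and for box-constrained minimization. The characterization is proved in Section 3. In Section 4 we apply it to the unbounded MCP and to two factorization problems. Related work and limitations are discussed in Section 5.

## 2 Descent sequences and the critical constant

We fix an o-minimal structure on the real field, and *definable* refers to this structure. The reader may think of semialgebraic sets and functions, although exponentials and logarithms may also be allowed [19]. We use the following standard facts [9].

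- Sets and functions described by first-order formulas in definable data are definable. This includes infima and derivatives.
- (*Choice.*) A definable family of nonempty sets has a definable selection.
- (*Cell decomposition.*) Given finitely many definable sets and functions, the space has a finite cylindrical partition into $C^1$ cells, compatible with the sets, on which the functions are $C^1$.
- (*Monotonicity.*) The domain of a definable function of one variable splits into finitely many points and open intervals, on which the function is $C^1$ and monotone. In a definable family, the number of pieces is uniformly bounded.

In particular, a bounded definable function $h$ satisfies

$$\lim_{r\to\infty} r\,h'(r)=0, \tag{3}$$

because this limit exists in $[-\infty,\infty]$ and a nonzero value would make $h$ unbounded.

Let $X\subset\mathbb R^n$, $f:X\to\mathbb R$ and $\mu:X\to[0,\infty]$. Wherever $\mu(x)$ is finite, let $G(x)\in\mathbb R^n$ be a vector that plays the role of the gradient.

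**Assumption 1.** *$X$, $f$, $\mu$ and $G$ are definable, $f$ is bounded on $X$, and $\|G\|\le\mu$.*

The second assumption is an approximate chain rule.

**Assumption 2.** *There exists a bounded definable mapping $\omega$ from $X_1=\{x\in X\mid\mu(x)\le1\}$ to some $\mathbb R^l$ with the following property. If $x(\cdot)$ is a $C^1$ curve in $X_1$, defined on an open interval, and $f\circ x$ and $\omega\circ x$ are $C^1$, then*

$$|(f\circ x)'-\langle G(x),x'\rangle|\le\mu(x)\,(1+\|x\|)\,\|(\omega\circ x)'\|_1. \tag{4}$$

The *critical constant* is

$$\sigma^*=\limsup_{\substack{x\in X,\ \|x\|\to\infty\\ 0<\mu(x)\to0}}\ \frac{\max\{0,-\langle G(x),x\rangle\}}{\mu(x)\,\|x\|}\in[0,1]. \tag{5}$$

We set $\sigma^*=0$ if no sequence is admissible in this limit, as happens when $X$ is bounded.

The next two lemmas verify the assumptions. Recall that $g$ is a *regular subgradient* of $f$ at $x$ if $f(y)\ge f(x)+\langle g,y-x\rangle+o(\|y-x\|)$. These vectors form a closed convex set $\partial f(x)$.

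**Lemma 1.** *Let $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be definable and bounded below, and let $X=\{x\mid f(x)\le\theta\}$, $\theta\in\mathbb R$. Let $G(x)$ be the element of least norm of $\partial f(x)$ and $\mu(x)=\|G(x)\|$, with $\mu(x)=\infty$ if $\partial f(x)$ is empty. Then Assumptions 1 and 2 hold.*

*Proof.* Assumption 1 is clear. Along a curve as in Assumption 2,
$$f(x(t+h))-f(x(t))\ge h\langle G(x(t)),x'(t)\rangle+o(h)$$
for both signs of $h$. So, (4) holds with $\omega=0$. □

In this setting, (1) and the relative error condition $\mu(x^{k+1})\le\beta\|x^{k+1}-x^k\|$ (compare [3]) imply (2) with $\sigma=\alpha/\beta$.

Projection methods need a measure that takes nearly active bounds into account. Let $P$ be the projection on the box $\Omega$.

**Lemma 2.** *Let $f$ be definable, $C^1$ on a neighborhood of $\Omega$ and bounded below on $\Omega$. Let $X=\{x\in\Omega\mid f(x)\le\theta\}$, and suppose that $\|\nabla f(x)\|\le K(1+\|x\|)^N$ on $X$. Then Assumptions 1 and 2 hold for*

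$$G(x)=x-P(x-\nabla f(x)),\qquad \mu(x)=\langle\nabla f(x),G(x)\rangle^{1/2}. \tag{6}$$

*Proof.* We may take $K\ge1$ and an integer $N\ge2$. Write $g=\nabla f(x)$. Let $h_i=x_i-a_i$ if $g_i\ge0$, and $h_i=b_i-x_i$ otherwise. Then $G_i=\operatorname{sign}(g_i)\min\{|g_i|,h_i\}$, so
$$\mu^2=\sum_i|g_i|\min\{|g_i|,h_i\}\ge\|G\|^2.$$
This gives Assumption 1.

For each finite bound, with slack $h$, let $\omega$ have the component $NK\min\{1,h\}^{1/N}$. The left-hand side of (4) is at most the sum of $|g_i||x_i'|$ over the indices such that $h_i<|g_i|$. For these indices, $|g_i|h_i\le\mu^2\le1$ and $h_i<1$. If $h_i=0$, then $x_i'=0$ because the curve stays in $\Omega$. If $h_i>0$, then
$$|g_i|\le(\mu^2/h_i)^{1-1/N}|g_i|^{1/N}\le\mu\,(1+\|x\|)\,K h_i^{1/N-1}.$$
Multiplying by $|x_i'|$ and adding, we obtain (4). □

The growth condition is automatic if $f$ is semialgebraic.

Let us check that standard box-constrained methods satisfy (1) and (2) with the measure (6). Let $d$ minimize $\langle g,d\rangle+\frac12\langle Bd,d\rangle$ subject to $x+d\in\Omega$, where $B$ is symmetric with eigenvalues in $[\lambda,\Lambda]$, $\lambda>0$. Then $\langle g+Bd,\bar d-d\rangle\ge0$ for every feasible $\bar d$. The choice $\bar d=0$ gives $-\langle g,d\rangle\ge\lambda\|d\|^2$. If $0<\|d\|\le\mu$, the choice $\bar d=-(\|d\|/\mu)G$ gives
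$$\mu\|d\|\le-\langle g,d\rangle+\Lambda\|d\|^2\le-(1+\Lambda/\lambda)\langle g,d\rangle.$$
Consequently, any step $x+\tau d$ with $\tau\in(0,1]$ that passes the Armijo test $f(x+\tau d)\le f(x)+\eta\tau\langle g,d\rangle$ satisfies (1) and (2) with
$$\alpha=\eta\lambda,\qquad\sigma=\eta\min\{\lambda,\lambda/(\lambda+\Lambda)\}.$$
The matrix may change arbitrarily between iterations, as long as $1/\lambda$ and $\Lambda/\lambda$ remain bounded. This includes gradient projection with the Armijo rule [6]. No Lipschitz constant for $\nabla f$ is needed.

## 3 Characterization of the bounded-sequence property

Assumptions 1 and 2 hold throughout this section. Given an $(\alpha,\sigma)$-descent sequence in $X$, we write
$$r_k=\|x^k\|,\quad t_k=f(x^k),\quad s_k=\|x^{k+1}-x^k\|,\quad p_k=(t_k-t_{k+1})/s_k>0.$$
By (1) and (2), there exists $\hat x^k\in\{x^k,x^{k+1}\}$ such that

$$\mu(\hat x^k)\le p_k/\sigma,\qquad s_k\le p_k/\alpha,\qquad (t_k-t_{k+1})^{1/2}\le p_k/\sqrt\alpha. \tag{7}$$

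We will compare the points $(r_k,t_k)$ with the solution of a scalar differential equation. This solution need not be definable, but the next lemma shows that it cannot oscillate. The argument is of the Rolle type used by Khovanskii [16] and in the theory of Hardy fields [18].

**Lemma 3.** *Let $H(\varepsilon,r,t)$ and $W(\varepsilon,r,t)$ be definable real functions. There exists $N$ with the following property. For every $\varepsilon$ and every $C^1$ solution of $T'=H(\varepsilon,r,T)$ on an interval $J$, we can split $J$ into at most $N$ points and open intervals, on which $W(\varepsilon,r,T(r))$ is $C^1$ and monotone.*

*Proof.* We first show that the curve $(\varepsilon,r,T(r))$ changes cell a uniformly bounded number of times in any given $C^1$ cell decomposition.

For fixed $\varepsilon$, the $r$-axis splits into a bounded number of points and intervals. Over each interval, the cells are graphs of $C^1$ functions $\zeta(\varepsilon,\cdot)$ and the bands between them. For one of these functions, $w=T-\zeta$ satisfies
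$$w'=Q(\varepsilon,r,w)\equiv H(\varepsilon,r,\zeta+w)-\partial_r\zeta,$$
and $Q$ is definable. Take a cell decomposition compatible with the signs of $Q$ and $w$. It splits the interval into a bounded number of points and subintervals. Over each subinterval, $Q$ has constant sign on the band immediately above $w=0$, and also on the band immediately below.

Suppose that $w$ vanishes at two points $r'<r''$ of a subinterval and is positive between them. By the mean value theorem, $w'>0$ at points of $(r',r'')$ arbitrarily close to $r'$, and $w'<0$ at points arbitrarily close to $r''$. Such points lie in the band immediately above $w=0$, which is a contradiction. Negative excursions are excluded in the same way. So, the zeros of $w$ in the subinterval form an interval, and the claim follows.

Now take a decomposition on whose cells $W$ is $C^1$. On an open interval spent in one cell, the derivative of $W(\varepsilon,r,T(r))$ equals $W_1(\varepsilon,r,T(r))$. Here $W_1=\partial_rW+H\partial_tW$ on a band, and $W_1=\frac{d}{dr}W(\varepsilon,r,\zeta(\varepsilon,r))$ on a graph. The function $W_1$ is definable. We finish by applying the claim to a decomposition compatible with its sign. □

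The next lemma bounds the length of a sequence that is known to stay in a ball. It adapts the method of following points of nearly least slope, due to Kurdyka [17] and D'Acunto and Kurdyka [8].

**Lemma 4.** *For all $\alpha,\sigma>0$ there exists $C_1$ such that, for every $R\ge1$, each $(\alpha,\sigma)$-descent sequence in $\{x\in X\mid\|x\|\le R\}$ satisfies $\sum_k s_k\le C_1R$.*

*Proof.* It is enough to consider finite sequences. For $\varepsilon>0$ define
$$m(t)=\varepsilon+\inf\{\mu(x)+|f(x)-t|^{1/2}\mid x\in X,\ \|x\|\le R\}.$$
Take $\varepsilon=\min_kp_k$ and $c=1+1/\sigma+1/\sqrt\alpha$. By (7), $m\le cp_k$ on $[t_{k+1},t_k]$. Therefore,

$$\sum_ks_k\le c\int_{\inf f}^{\sup f}\frac{dt}{m(t)}. \tag{8}$$

The set where $m>1$ contributes at most $\sup f-\inf f$ to the integral. Where $m\le1$, choose $x\in X$ and $e\in\mathbb R$, definably in $(R,\varepsilon,t)$, such that
$$\|x\|\le R,\qquad f(x)=t+e|e|,\qquad\mu(x)+|e|\le m.$$
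This set of values of $t$ splits into points and intervals on which $e$ and the components of $x$ and $\omega\circ x$ are $C^1$ and monotone. The number of pieces is bounded independently of $R$ and $\varepsilon$. On each interval $(f\circ x)'=1+2|e|e'$. So, by (4),
$$\frac1m\le2|e'|+\|x'\|_1+2R\,\|(\omega\circ x)'\|_1.$$
Since $|e|\le1$, $\|x\|\le R$ and $\omega$ is bounded, monotonicity shows that the integral over each interval is $O(R)$. The result follows from (8). □

We can now prove the main result.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $\alpha,\sigma>0$.*

*(a) If $\sigma>\sigma^*$, there exists $C$ such that every $(\alpha,\sigma)$-descent sequence in $X$ satisfies*
$$\sum_k\|x^{k+1}-x^k\|\le C\,(1+\|x^0\|).$$
*In particular, every infinite one converges.*

*(b) If $\sigma<\sigma^*$, there exists an $(\alpha,\sigma)$-descent sequence in $X$ such that $\|x^k\|\to\infty$.*

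*Consequently, $X$ has the bounded-sequence property if and only if $\sigma^*=0$.*

*Proof of (a).* By Lemma 4, it is enough to find $C_2$ such that $r_K\le C_2(1+r_0)$ for every finite descent sequence $x^0,\dots,x^K$, $K\ge1$.

Choose $\sigma^*<\sigma_0<\sigma_1<\sigma$. By (5), there exist $R_0$ and $m_0\in(0,1]$ such that

$$-\langle G(x),x\rangle\le\sigma_0\,\mu(x)\|x\|\quad\text{if } x\in X,\ \|x\|\ge R_0,\ \mu(x)\le m_0. \tag{9}$$

Choose $\kappa>0$ such that $1/\sigma+\kappa(1+1/\alpha+1/\sqrt\alpha)\le1/\sigma_1$. For $\varepsilon>0$ define

$$m(\varepsilon,r,t)=\varepsilon+\inf_{x\in X}\Big\{\mu(x)+\kappa\big|\|x\|-r\big|+\kappa|f(x)-t|^{1/2}\Big\}.$$

This function is positive, finite and definable. It is Lipschitz in $r$ and Hölder continuous with exponent $1/2$ in $t$.

Take $\varepsilon=\kappa\min_kp_k$. Inserting $\hat x^k$ in the infimum and using (7), we get

$$\sigma_1m(\varepsilon,r,t)\le p_k\quad\text{for } r \text{ between } r_k \text{ and } r_{k+1},\ \ t\in[t_{k+1},t_k]. \tag{10}$$

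By Peano's theorem and the sublinear growth of $m$ in $t$, the problem

$$T'=-\sigma_1m(\varepsilon,r,T),\qquad T(r_0)=t_0 \tag{11}$$

has a solution on $[r_0,\infty)$. Set $T(r)=t_0$ for $r<r_0$. Then $T$ is nonincreasing.

Let us prove by induction that $T(r_k)\ge t_k$ for all $k$. Suppose that $T(r_k)\ge t_k$ but $T(r_{k+1})<t_{k+1}$. Then there exist $r_k\le r'<r''<r_{k+1}$ such that $T(r')=t_k$ and $T(r'')=t_{k+1}$. By (10),
$$t_k-t_{k+1}\le p_k(r''-r')<p_ks_k=t_k-t_{k+1},$$
which is impossible. It follows that

$$\inf f\le T(r)\le\sup f\quad\text{for all } r\le r_K. \tag{12}$$

We now lift the solution of (11) to a curve in $X$. On the set where $r\ge1$ and $m\le m_0$, choose $x\in X$ and $e\in\mathbb R$, definably in $(\varepsilon,r,t)$, such that

$$f(x)=t+e|e|,\qquad\mu(x)+\kappa\big|\|x\|-r\big|+\kappa|e|\le m. \tag{13}$$

Put $y=x/r$ and $W=(y,e,\omega(x))$ on this set, and $W=0$ elsewhere. By (13), the mapping $W$ is bounded. Neither $m$ nor $W$, as functions of $(\varepsilon,r,t)$, depends on the sequence.

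Since $|\|x\|-r|\le1/\kappa$, we can fix $R_1\ge\max\{1,1/\kappa\}$ such that $r\ge R_1$ implies
$$\|x\|\ge R_0,\qquad1+\|x\|\le2r,\qquad\sigma_0\|y\|\le(\sigma_0+\sigma_1)/2.$$
Let $\bar r=\max\{r_0,R_1\}$. If $r_K\le\bar r$, there is nothing to prove. Otherwise, apply Lemma 3 to the components of $W$ and to the characteristic function of $\{m\le m_0\}$. This splits $[\bar r,r_K]$ into points and open intervals, whose number is bounded independently of the sequence. Along $t=T(r)$, each interval is of one of the following types.

(i) $m>m_0$ on the interval. Then, by (11), $1/r\le1\le|T'|/(\sigma_1m_0)$.

(ii) $m\le m_0$ on the interval, and the components of $W$ are $C^1$ and monotone. Then $x'=y+ry'$ and $(f\circ x)'=T'+2|e|e'$. By (11), (4), (9) and (13),
$$\begin{aligned}
\sigma_1m&=-(f\circ x)'+2|e|e'\\
&\le-\langle G,y\rangle+r\mu\|y'\|+2r\mu\|(\omega\circ x)'\|_1+2(m/\kappa)|e'|\\
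&\le m\Big(\frac{\sigma_0+\sigma_1}2+2r\|W'\|_1\Big).
\end{aligned}$$
Dividing by $m$, we obtain $1/r\le4\|W'\|_1/(\sigma_1-\sigma_0)$.

In both cases the integral of $1/r$ over the interval is bounded by a constant. This follows from (12) in case (i), and from the boundedness and monotonicity of $W$ in case (ii). So, $\log(r_K/\bar r)$ is bounded independently of the sequence. This proves (a).

*Proof of (b).* Choose $\sigma<\sigma_0<\sigma^*$. The definable set
$$\{x\in X\mid0<\mu(x)\le1,\ -\langle G(x),x\rangle\ge\sigma_0\mu(x)\|x\|\}$$
is unbounded. Hence, for all large $r$, we can choose definably a point $x(r)$ of norm $r$ in it. For large $r$, the functions $x$, $f\circ x$, $\mu\circ x$ and $\omega\circ x$ are $C^1$.

Applying (3) to the components of $x(r)/r$ and $\omega(x(r))$, we get $x'-x/r\to0$ and $r(\omega\circ x)'\to0$. So, by (4),
$$-(f\circ x)'\ge(\sigma_0-o(1))\mu(x)>\sigma\mu(x)\|x'\|>0$$
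for large $r$. Let $j$ be a large integer. By uniform continuity, consecutive points of a sufficiently fine partition of $[j,j+1]$ are mapped by $x(\cdot)$ to points that satisfy (1) and (2). Joining these partitions gives the required sequence. □

For semialgebraic data with rational coefficients, (5) is a first-order definition. So, $\sigma^*$ is an algebraic number that can be computed by quantifier elimination, and the bounded-sequence property is decidable.

The critical constant can take any value in $(0,1)$. For example, let $f(x)=x_2e^{-x_1}$ on $[0,\infty)\times[0,\beta]$ and $f=\infty$ elsewhere. In the setting of Lemma 1, $\sigma^*=\beta/\sqrt{1+\beta^2}$ for every $\theta>0$.

## 4 Consequences for the unbounded MCP

In this section $G$ and $\mu$ are given by (6). The following test is similar to the recession conditions used to prove existence of minimizers [4].

**Lemma 5.** *In the setting of Lemma 2, suppose that whenever $x^j\in X$, $\|x^j\|\to\infty$ and $x^j/\|x^j\|\to\xi$, there exist $d^j\to\xi$ such that, for large $j$,*
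$$x^j-d^j\in\Omega\quad\text{and}\quad\langle\nabla f(x^j),d^j\rangle\ge0.$$
*Then $\sigma^*=0$.*

*Proof.* Take a sequence that realizes the upper limit (5), with $x^j/\|x^j\|$ convergent, and omit the index $j$. Since $x-G$ is the projection of $x-\nabla f$ and $x-d\in\Omega$, we have $\langle G-\nabla f,G-d\rangle\le0$. Hence $-\langle G,d\rangle\le\mu^2$, and
$$\frac{-\langle G,x\rangle}{\mu\|x\|}\le\mu+\Big\|\frac x{\|x\|}-d\Big\|\to0.\qquad\square$$

Let $I_a=\{i\mid a_i>-\infty\}$, $I_b=\{i\mid b_i<\infty\}$ and $\rho>0$. Without artificial bounds, the reformulation of [2] is

$$\text{Minimize }\ \Phi(x,u,v)=\|F(x)-u+v\|^2+\rho\,(\pi_a^2+\pi_b^2)\quad\text{subject to }\ x\in\Omega,\ u\ge0,\ v\ge0, \tag{14}$$

where $\pi_a=\sum_{i\in I_a}(x_i-a_i)u_i$ and $\pi_b=\sum_{i\in I_b}(b_i-x_i)v_i$. The variables $u_i$, $i\notin I_a$, and $v_i$, $i\notin I_b$, are omitted. The level sets of (14) may be unbounded.

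Recall that $M$ is *row-sufficient* if the inequalities $w_i[M^Tw]_i\le0$, $i=1,\dots,n$, imply that all these products vanish. We call the MCP *feasible* if $F(x)-u+v=0$ at some feasible point of (14). Every solvable MCP is feasible.

**Theorem 2.** *Let $F(x)=Mx+q$, where $M$, $q$ and the box $\Omega$ are arbitrary. Then $\sigma^*=0$ on every level set of (14). So, every infinite descent sequence has finite length and converges. If $M$ is row-sufficient, the MCP is feasible and the limit $(x,u,v)$ is a stationary point, then $x$ solves the MCP.*

*Proof.* Let $z^j=(x^j,u^j,v^j)$ lie in a level set, with $\|z^j\|\to\infty$ and $z^j/\|z^j\|\to\xi=(\xi^x,\xi^u,\xi^v)$. The residuals are bounded, so $M\xi^x-\xi^u+\xi^v=0$. Thus, the first term of $\Phi$ is constant along $\xi$.

Moreover, $\xi$ is a recession direction of the feasible box. Hence each of the nonnegative factors $x_i-a_i$, $u_i$, $b_i-x_i$, $v_i$ is nondecreasing along $\xi$. It follows that $\langle\nabla\Phi(z^j),\xi\rangle\ge0$. Finally, $z^j-\xi$ is feasible for large $j$, because the coordinates on which $\xi$ is nonzero diverge. So, Lemma 5 applies with $d^j=\xi$, and Theorem 1 gives convergence.

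For the last assertion we follow the computation in [2, Theorem 3]; see also [11]. Let $w=Mx+q-u+v$. At a stationary point there exist nonnegative multipliers $\lambda_i,\lambda_i',\gamma_i,\gamma_i'$, complementary to $x_i-a_i$, $b_i-x_i$, $u_i$, $v_i$ respectively, such that
$$[M^Tw]_i=(\lambda_i-\rho\pi_au_i)-(\lambda_i'-\rho\pi_bv_i),$$
$$w_i=\rho\pi_a(x_i-a_i)-\gamma_i\ \ (i\in I_a),\qquad w_i=\gamma_i'-\rho\pi_b(b_i-x_i)\ \ (i\in I_b).$$
Terms that correspond to infinite bounds are omitted. Multiplying,
$$w_i[M^Tw]_i=-\rho^2\pi_a^2(x_i-a_i)u_i-\gamma_i\lambda_i-\rho^2\pi_b^2(b_i-x_i)v_i-\gamma_i'\lambda_i'\le0.$$
By row-sufficiency all these terms vanish, so $\pi_a=\pi_b=0$. Then the point is also stationary for the convex function $\|Mx+q-u+v\|^2$ on the same box. By feasibility, $w=0$. Therefore $\Phi=0$, and $x$ solves the MCP. □

Limit points of gradient projection with the Armijo rule are stationary [6]. So, applied to (14) from any feasible starting point, this method converges to a solution of every feasible affine MCP with a row-sufficient matrix. Neither a bound $L$ nor column-sufficiency is needed. This covers the example in [2, Section 4], for which the artificial bounds create false solutions.

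The next two examples use Theorem 1(b) to show that Theorem 2 depends both on the reformulation and on the affinity of $F$. In both we use that $\langle\nabla f(x),x\rangle$ is invariant under linear changes of variables.

**Example 1.** Let $\varphi(s,t)=\sqrt{s^2+t^2}-s-t$ be the Fischer–Burmeister function [10]. Consider the linear complementarity problem given by
$$y=F(x)=(x_4-2,\ \ x_4+2,\ \ 3-x_4,\ \ x_3-x_1-x_2)$$
and the unconstrained merit function $\Psi(x)=\sum_i\varphi(x_i,y_i)^2$. The matrix is skew-symmetric, so $F$ is monotone, and $(0,0,0,2)$ is a solution.

Use the coordinates $(x_1,x_2,x_4,y_4)$ and set $x_1=\tau$, $x_2=40\tau$. As $\tau\to\infty$, the function $\Psi$ converges locally uniformly in $(x_4,y_4)$ to $14+3(x_4-1)^2+\varphi(x_4,y_4)^2$. This limit has a strict minimizer at $(1,0)$. So, for large $\tau$, we can choose $(x_4,y_4)\to(1,0)$ at which the corresponding two partial derivatives of $\Psi$ vanish.

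At these points $(y_1,y_2,y_3)\to(-1,3,2)$. For bounded $t$ and $s\to\infty$ we have $\partial_s\varphi^2=t^3/s^2+O(s^{-3})$. Hence,
$$\|\nabla\Psi\|=O(\tau^{-2}),\qquad\langle\nabla\Psi,x\rangle=\Big(-1+\frac{27}{40}+\frac8{41}+o(1)\Big)\frac1\tau.$$
The constant is negative, so $\sigma^*>0$ for $\theta>14$. Thus $\Psi$ has divergent descent sequences for small $\sigma$, whereas (14) has none for the same problem.

**Example 2.** Let $\Omega=\mathbb R^2$, and let $F$ be the gradient of $\sqrt{1+t_1^2}+\sqrt{1+t_2^2}$, where $t_1=-x_1$ and $t_2=2x_1+x_2$. Then $F'(x)$ is positive definite everywhere and $F(0)=0$. With $c_i=t_i/\sqrt{1+t_i^2}$, we have
$$\Phi=\|F\|^2=c_1^2-4c_1c_2+5c_2^2.$$
On the ray $(t_1,t_2)=(\tau,2\tau)$, we find that $\Phi\to2$, $\partial\Phi/\partial t_1\sim-2\tau^{-3}$ and $\partial\Phi/\partial t_2\sim\frac34\tau^{-3}$. So, $\langle\nabla\Phi,x\rangle\sim-\frac12\tau^{-2}$, and $\sigma^*>0$ for $\theta>2$. Therefore, for nonlinear monotone problems, the compactification of [2] cannot simply be dropped.

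Lemma 5 also applies when the level sets are unbounded because of a symmetry.

**Theorem 3.** *Let $p\ge2$. Then $\sigma^*=0$ on every level set, so that all descent sequences have finite length, for each of the following problems.*

*(a) Nonnegative matrix or tensor factorization: minimize $\|Y-\sum_{i=1}^{l}u_i^1\otimes\dots\otimes u_i^p\|^2$ subject to $u_i^j\ge0$.*

*(b) Deep matrix factorization: minimize $\ell(Z_p\cdots Z_1)$ over matrices of given compatible sizes, where $\ell$ is $C^1$ and semialgebraic and has bounded level sets.*

*Proof.* Let $z$ denote the vector of all the variables. Suppose that $\|z\|\to\infty$ and $z/\|z\|\to\xi$ along a sequence in a level set.

(a) By nonnegativity, each rank-one term is bounded. So, for each $i$, some block $\xi_i^{j(i)}$ is zero. Obtain $d$ from $z/\|z\|$ by multiplying each block $(i,j(i))$ by $1-p$. Then $d\to\xi$, and $z-d\ge0$ if $\|z\|\ge1$. The direction $d$ is tangent to a rescaling that preserves each rank-one term, so $\langle\nabla f(z),d\rangle=0$. Lemma 5 applies.

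(b) The product is bounded, so $\xi=(\Xi_1,\dots,\Xi_p)$ satisfies $\Xi_p\cdots\Xi_1=0$. Write $\Xi_j:V_{j-1}\to V_j$. Any such sequence of linear maps admits bases that split into chains, in which each vector is mapped to the next and the last one is mapped to zero or lies in $V_p$ [12]. Here no chain meets both $V_0$ and $V_p$.

Let $A_j$ act on $V_j$ as multiplication by $j$ on the chains that meet $V_0$, and by $j-p$ on the others. Then $A_0=0$, $A_p=0$ and $A_j\Xi_j-\Xi_jA_{j-1}=\Xi_j$. Define $d$ by the blocks $(A_jZ_j-Z_jA_{j-1})/\|z\|$, so that $d\to\xi$. The product is invariant under $Z_j\mapsto e^{\tau A_j}Z_je^{-\tau A_{j-1}}$, so $\langle\nabla f(z),d\rangle=0$. Lemma 5 applies. □

## 5 Final remarks

As far as we know, Theorem 1 is the first necessary and sufficient condition for the bounded-sequence property of definable functions. The finite length of *bounded* descent sequences is the subject of [1, 3], and Lemma 4 is a uniform version of those results. The new ingredients are the threshold (5) and the comparison with equation (11).

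The closest earlier results concern the gradient direction itself. Grandjean [13] proved that an unbounded gradient trajectory of a $C^2$ semialgebraic function has a limiting direction. Josz [14] proved convergence of the gradient method with small steps for definable functions, assuming that the continuous gradient trajectories are bounded. Josz and Li [15] used bounded trajectories to exclude spurious local minima at infinity. For deep matrix factorization, boundedness of the gradient flow follows from conserved quantities [5], which general descent methods do not preserve. For solvable convex problems, Böhm and Daniilidis [7] bounded the length of proximal and proximal gradient sequences by a multiple of the initial distance to the solution set.

Definability cannot be replaced by smoothness. In [1] there is a $C^\infty$ function on the plane with a gradient trajectory of infinite length inside the unit disc. Modify it outside the disc so that its level sets are bounded, and add a third variable on which it does not depend. Then $\sigma^*=0$. However, moving the new variable at the speed of the trajectory and discretizing gives unbounded descent sequences for every $\sigma<1/\sqrt2$.

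Theorem 1 does not decide the case $\sigma=\sigma^*>0$, and its constant $C$ is not explicit. The sequence in part (b) satisfies (1) and (2), but a particular algorithm may never generate it. These conditions also allow very short steps, so stationarity of the limit must come from the usual theory of the method. Explicit estimates of $C$ for problem (14) would be a natural next step.
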